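# Crossing Gates under Disturbances: Sharp Limits of Convex Bridges for Reference Governors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how much additive disturbance a reference governor can tolerate when it takes a stable linear system from one polytope to an adjacent one through convex bridging sets. The benchmark is the largest disturbance level at which the steady output, together with its disturbance set, can be moved continuously between the two polytopes. The weak extension, which is the single bridge in the disturbance-free scheme of Castroviejo-Fernandez and Kolmanovsky, may retain an arbitrarily small fraction of this level. If the steady-state gain has full row rank, $K$ well-chosen bridges retain the fraction $(K+1)/(K+2)$. No larger constant holds in all dimensions, even for box disturbances. For an arbitrary gain, the best dimension-free fraction is $\cos\frac{\pi}{2K+2}$ when the output disturbance set is a centered ellipsoid, and $1-(\pi-2+o(1))/K$ over all symmetric sets. Retaining the whole level takes $2^{\Theta(m)}$ bridges in the worst case, where $m$ is the number of facets. For hyperrectangles in $\mathbb R^n$ and a full row rank gain, the worst case is exactly $2n-1$.

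## I. Introduction

Reference governors (RGs) enforce constraints on a pre-stabilized system by filtering its reference command [2]. Most rely on the maximal output admissible set (MOAS) [3], or on its robust version when bounded disturbances are present [4], [5]. This theory is largely a theory of convex constraints.

Castroviejo-Fernandez and Kolmanovsky [1] recently treated unions of polytopes that meet along facets. The common part of two adjacent polytopes is called a gate. They place one convex set, the *weak extension*, across each gate, and the governor passes from the MOAS of one convex set to that of the next. Their analysis is disturbance-free. In [1, Remark 5] they suggest combining the construction with robust RGs and leave the details open.

With disturbances, what has to cross the gate is a convex set of possible outputs rather than a point. This set may have to follow a curved path, whereas a convex bridge supports only straight motion. We compare $\rho_K$, the disturbance level supported by the best $K$ convex bridges, with $\rho^\star$, the level supported by an arbitrary continuous path of steady outputs. The contributions are the following.

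- The weak extension guarantees no positive fraction of $\rho^\star$, even in the plane (Proposition 2).
- If the steady-state gain is onto, then $\rho_K\ge\frac{K+1}{K+2}\rho^\star$, and this constant is optimal (Theorems 1 and 5). In particular, one bridge retains $2/3$. The bridges are obtained by tilting the facets of the weak extension.
- For an arbitrary gain, the optimal fraction is a quantity that depends only on the output disturbance set and the gate normal (Theorems 2 and 6). Optimality here assumes that the set has the origin in its interior, and allows undisturbed outputs to be appended. We evaluate the quantity for ellipsoids and for the worst symmetric sets (Proposition 1). With one bridge the values are $1/\sqrt2$ and $1/2$.
- Finitely many bridges always achieve $\rho^\star$, and their number can be bounded independently of the plant and the disturbance. In the worst case it is exponential in the number of facets. For hyperrectangles in $\mathbb R^n$ and an onto gain, the worst case is $2n-1$ (Theorems 3 and 7).

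The optimal fractions are worst cases over all output dimensions. The limitations concern governors that, like the one in [1], change sets when the current reference and state are admissible for both. They are not limitations on arbitrary feedback.

Earlier RGs for unions of polytopes assume overlapping elements [6], and a precursor of the extension appears in path planning [7]. The closest geometric work concerns convex bodies passing through holes, a subject that goes back to Zindler; see [9]. Halperin, Sharir and Yehuda [8] prove that a polytope in $\mathbb R^3$ that can be translated through a rectangular window can also slide through it along a line. They show that this fails for circular windows: a regular unit tetrahedron can be translated through a window of diameter $0.902$, but needs diameter $1$ to slide. Our results give the exact dimension-free loss for polytopic windows at fixed orientation (Remark 2). Our upper bound for hyperrectangles is an analogue, for two rooms, of their theorem on rectangular windows.

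Section II describes the system, the bridges and the governor. Section III proves the guarantees. Section IV constructs the examples showing that they cannot be improved.

### A. Notation

Sums of sets are Minkowski sums, $\mathcal B$ is the Euclidean unit ball, and $\mathrm{int}$, $\mathrm{ri}$ and $\mathrm{conv}$ denote interior, relative interior and convex hull. We write $a_+=\max\{a,0\}$. Given a linear functional $h$, called the *height*, the *slice* of a set $\mathcal F$ at height $t$ is $\mathcal F[t]=\mathcal F\cap\{h=t\}$. Throughout, $K\ge1$ is an integer.

### B. Polytopes

We use three known facts.

**(P1)** Let $\mathcal P$ be compact and convex, let $s\le t$ belong to $h(\mathcal P)$, and suppose that $\mathcal P$ has no extreme point with height in $(s,t)$. Then $\mathcal P[(1-\theta)s+\theta t]=(1-\theta)\mathcal P[s]+\theta\mathcal P[t]$ for $\theta\in[0,1]$. Indeed, all extreme points of $\mathcal P\cap\{s\le h\le t\}$ lie in the two end slices.

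**(P2)** (Motzkin's transposition theorem.) The system $Mz<g$ is solvable if and only if $\mu^\top g>0$ for each extreme ray $\mu$ of the cone $\{\mu\ge0:\mu^\top M=0\}$. An extreme ray is determined by its support, which has at most $1+\operatorname{rank}M$ elements.

**(P3)** A regular $M$-gon is an affine image of a bounded polytope with $O(\log M)$ facets [10], [11].

## II. Robust reference governor for a union of polytopes

### A. Linear systems with disturbances

Consider
$$x_{k+1}=Ax_k+Bv_k+B_ww_k,\qquad y_k=Cx_k+Dv_k+D_ww_k,\tag{1}$$
with reference $v_k\in\mathbb R^{n_v}$, output $y_k\in\mathbb R^n$ and disturbance $w_k\in\rho\mathcal W$. We call $\rho\ge0$ the *level*. Let
$$\mathcal F_k=D_w\mathcal W+\sum_{i<k}CA^iB_w\mathcal W,$$
and let the *output disturbance set* $\mathcal F$ be the closure of $\bigcup_k\mathcal F_k$.

**Assumption 1.** $A$ is Schur, $\mathcal W$ is compact and convex, $0\in\mathcal W$, and $\mathcal F\ne\{0\}$.

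Then $\mathcal F$ is compact and convex and contains the origin. Put $H_\infty=D+C(I-A)^{-1}B$ and $H_k=H_\infty-CA^k(I-A)^{-1}B$. The steady outputs form the subspace $\mathcal S=H_\infty\mathbb R^{n_v}$. For a closed convex set $\mathcal Z$ and $\epsilon>0$, the tightened robust MOAS $\mathcal O_\rho(\mathcal Z,\epsilon)$ consists of the pairs $(v,x)$ such that
$$CA^kx+H_kv+\rho\mathcal F_k\subseteq\mathcal Z\ \ \forall k\ge0,\qquad H_\infty v+\rho\mathcal F+\epsilon\mathcal B\subseteq\mathcal Z.\tag{2}$$

Any subspace $\mathcal S$ and compact convex set $\mathcal F\ni0$ are realized by the observable system
$$x_{k+1}=Bv_k+w_k,\quad y_k=x_k,\qquad \operatorname{range}B=\mathcal S,\quad\mathcal W=\mathcal F.\tag{3}$$

### B. Gates, bridges and margins

**Assumption 2.** $\mathcal Y_1$ and $\mathcal Y_2$ are bounded full-dimensional polytopes on opposite sides of a hyperplane $\Pi$. Their **gate** $\Gamma=\mathcal Y_1\cap\mathcal Y_2$ has dimension $n-1$.

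This is a connected pair in the sense of [1]. It is *strictly connected* if $\Gamma$ is a facet of both polytopes. Assumptions 1 and 2 are in force from now on.

Write $\mathcal Y=\mathcal Y_1\cup\mathcal Y_2$. By translating $\mathcal Y$ and $\mathcal S$ together, we take $\Pi=\{h=0\}$ with $h$ linear, $\mathcal Y_1\subseteq\{h\ge0\}$, and $\mathcal S$ affine. Reversing the translation turns an example with affine $\mathcal S$ into a system of the form (3).

The facet inequalities of the two polytopes, other than $h\ge0$ and $h\le0$, are the **walls** $a_iy\le b_i$, $i=1,\dots,m$. Set $\omega_i=1$ for the walls of $\mathcal Y_1$ and $\omega_i=-1$ for those of $\mathcal Y_2$. For $\kappa\in\mathbb R^m_{\ge0}$, define the **tilted extension**
$$\mathcal Z(\kappa)=\{y:\ a_iy+\kappa_i\omega_ih(y)\le b_i,\ i=1,\dots,m\}.$$
A point of $\mathcal Z(\kappa)$ satisfies the walls on its own side of $\Pi$, so $\mathcal Z(\kappa)\subseteq\mathcal Y$. By [1, Proposition 2], $\mathcal Z(0)$ is the weak extension.

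**Definition 1.** A **passage** at level $\rho$ is a continuous path in $\mathcal S$ along which $p+\rho\mathcal F\subseteq\operatorname{int}\mathcal Y$, starting with $p+\rho\mathcal F\subseteq\operatorname{int}\mathcal Y_1$ and ending with $p+\rho\mathcal F\subseteq\operatorname{int}\mathcal Y_2$.

**Definition 2.** A **$K$-chain** at level $\rho$ consists of closed convex **bridges** $\mathcal Z_1,\dots,\mathcal Z_K\subseteq\mathcal Y$ and **waypoints** $p_0,\dots,p_K\in\mathcal S$ such that
$$p_j+\rho\mathcal F\subseteq\operatorname{int}(\mathcal Z_j\cap\mathcal Z_{j+1}),\qquad j=0,\dots,K,$$
where $\mathcal Z_0=\mathcal Y_1$ and $\mathcal Z_{K+1}=\mathcal Y_2$.

Both properties persist when $\rho$ decreases. Let $\rho^\star$ and $\rho_K$ be the suprema of the levels that admit a passage and a $K$-chain, respectively, with $\sup\emptyset=0$. Define $\rho_{\rm WE}$ like $\rho_1$, but with the bridge fixed to be $\mathcal Z(0)$.

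Definition 2 is forced by the switching rule. If $(v,x)$ belongs to the sets (2) for both $\mathcal Z_j$ and $\mathcal Z_{j+1}$, then $H_\infty v$ is a waypoint between them. Thus no governor that switches in this way can cross with $K$ bridges at a level above $\rho_K$.

### C. Reference governor along a chain

Given a route through a connected collection of polytopes, suppose that $\rho<\rho_K$ at each of its gates. Suppose also that the setpoint $r$ places $H_\infty r+\rho\mathcal F$ in the interior of the last polytope. Concatenating the chains gives convex sets $\mathcal Z_0,\dots,\mathcal Z_J$ and references $r_0,\dots,r_J=r$ such that, for all small $\epsilon>0$,
$$H_\infty r_j+\rho\mathcal F+\epsilon\mathcal B\subseteq\mathcal Z_j\cap\mathcal Z_{j+1},\qquad j=0,\dots,J,\tag{4}$$
where $\mathcal Z_{J+1}=\mathcal Z_J$. The following algorithm combines the switching of [1] with the scalar robust RG of [5].

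**Algorithm 1** (at time $k$; initially $j=0$).

1. If $j<J$, $v_{k-1}=r_j$ and $(v_{k-1},x_k)\in\mathcal O_\rho(\mathcal Z_{j+1},\epsilon)$, increase $j$ by one.
2. Let $v_k$ be the point of the segment $[v_{k-1},r_j]$ closest to $r_j$ such that $(v_k,x_k)\in\mathcal O_\rho(\mathcal Z_j,\epsilon)$.

## III. Theoretical analysis

### A. Properties of bridges

We first show that chains correspond to polygonal passages, and that tilted extensions are as good as arbitrary convex bridges.

**Lemma 1.** *A point $y$ lies in $\operatorname{int}\mathcal Y$ if and only if $a_iy<b_i$ for every wall with $\omega_ih(y)\ge0$. In particular, $\Pi\cap\operatorname{int}\mathcal Y=\operatorname{ri}\Gamma$.*

*Proof.* This is clear when $h(y)\ne0$, so let $h(y)=0$. If all walls are strict at $y$, a small ball around $y$ lies in $\mathcal Y$, and $y\in\operatorname{ri}\Gamma$. Conversely, if such a ball lies in $\mathcal Y$, its two closed halves lie in $\mathcal Y_1$ and $\mathcal Y_2$. An inequality active at $y$ must then be $\pm h\ge0$, which is not a wall. Finally, a point of $\operatorname{ri}\Gamma$ is in the relative interior of a facet of each polytope, so no wall is active there. ∎

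**Lemma 2.** *Let $\mathcal T$ be the convex hull of a compact subset of $\operatorname{int}\mathcal Y$, and suppose that $\mathcal T\cap\Pi\subseteq\operatorname{ri}\Gamma$. Then $\mathcal T\subseteq\operatorname{int}\mathcal Z(\kappa)$ for some $\kappa\ge0$.*

*Proof.* Fix a wall $i$. Each extreme point of $\mathcal T\cap\{\omega_ih\ge0\}$ is extreme in $\mathcal T$ or lies in $\Pi$. In both cases it is in $\operatorname{int}\mathcal Y$, so it satisfies $a_iy<b_i$ by Lemma 1. As $\mathcal T$ is compact and convex, the minimax theorem gives
$$\inf_{\kappa_i\ge0}\ \max_{y\in\mathcal T}\big(a_iy+\kappa_i\omega_ih(y)\big)=\max\{a_iy:\ y\in\mathcal T,\ \omega_ih(y)\ge0\}<b_i,$$
with $\max\emptyset=-\infty$. Choose each $\kappa_i$ so that the inner maximum is less than $b_i$. ∎

**Lemma 3.** *The waypoints of a $K$-chain, joined by segments, form a passage. Conversely, let $h$ be nonconstant on $\mathcal S$, and let $p_0,\dots,p_K\in\mathcal S$ satisfy:*

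*(a) $p_j+\rho\mathcal F\subseteq\operatorname{int}\mathcal Y$ for all $j$;*

*(b) $(p+\rho\mathcal F)\cap\Pi\subseteq\operatorname{ri}\Gamma$ for all $p$ on the segments $[p_{j-1},p_j]$;*

*(c) $h\ge0$ on $p_0+\rho\mathcal F$ and $h\le0$ on $p_K+\rho\mathcal F$.*

*Then there is a $K$-chain of tilted extensions at level $\rho$.*

*Proof.* In a chain, convexity gives $[p_{j-1},p_j]+\rho\mathcal F\subseteq\operatorname{int}\mathcal Z_j$, which proves the first statement. For the converse, apply Lemma 2 to each set $[p_{j-1},p_j]+\rho\mathcal F$ to obtain $\mathcal Z_j$. Then move $p_0$ and $p_K$ slightly within $\mathcal S$ so that the inequalities in (c) become strict. ∎

In particular, $\rho_K\le\rho^\star$.

To prove $\rho_K\ge\lambda\rho^\star$ it suffices, after scaling $\mathcal F$, to assume a passage at level $1$ and to construct a $K$-chain at level $\lambda$. Given such a passage, $h$ is nonconstant on $\mathcal S$. By the intermediate value theorem, for each $t\in h(\mathcal F)$ there is $p(t)\in\mathcal S$ with
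$$h(p(t))=-t,\qquad p(t)+\mathcal F\subseteq\operatorname{int}\mathcal Y.\tag{5}$$
Hence $p(t)+\mathcal F[t]\subseteq\operatorname{ri}\Gamma$. Convexity of the gate gives, for $\theta\in[0,1]$,
$$(1-\theta)p(s)+\theta p(t)+(1-\theta)\mathcal F[s]+\theta\mathcal F[t]\subseteq\operatorname{ri}\Gamma.\tag{6}$$

If $h$ vanishes on $\mathcal F$, Lemma 3 with $p_0=p_1=p(0)$ gives $\rho_1=\rho^\star$. We exclude this trivial case below.

### B. The margin retained by $K$ bridges

When every output is a steady output, the room gained by shrinking $\mathcal F$ can be used to shift it. The next proof varies this shift along the path.

**Theorem 1.** *If $H_\infty$ is onto, then $\rho_K\ge\dfrac{K+1}{K+2}\,\rho^\star$.*

*Proof.* Assume a passage at level $1$. Since $\mathcal S=\mathbb R^n$, translating $\mathcal F$ only translates passages and waypoints. After also scaling $h$, we may assume that $0\in\mathcal F$ and $h(\mathcal F)=[0,1]$. Choose $d\in\mathcal F[1]$. Put $\gamma=1/(K+2)$, $\lambda=1-\gamma$ and
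$$t_j=(j+1)\gamma,\qquad p_j=p(t_j)+\gamma(1-j/K)\,d,\qquad j=0,\dots,K.$$
We check the conditions of Lemma 3 at level $\lambda$. Since $(1-j/K)d\in\mathcal F$, we have $p_j+\lambda\mathcal F\subseteq p(t_j)+\mathcal F$, which gives (a). Since $h(p_j)=-\lambda j/K$, (c) holds.

For (b), let $p=(1-\theta)p_j+\theta p_{j+1}$, $s=t_j$, $t=t_{j+1}$ and $\alpha=(j+\theta)/K$. The cases $\alpha\in\{0,1\}$ follow from (a), so let $0<\alpha<1$. We have $(p+\lambda\mathcal F)\cap\Pi=p+\lambda(\mathcal F[\alpha])$. By (6), it suffices to show that every $f\in\mathcal F[\alpha]$ satisfies
$$\gamma(1-\alpha)d+\lambda f\in(1-\theta)\mathcal F[s]+\theta\mathcal F[t].\tag{7}$$

Put $u=f-\alpha d$. The point in (7) equals $\tau d+\lambda u$, where
$$\tau=\lambda\alpha+\gamma(1-\alpha)=(1-\theta)s+\theta t.$$
The triangle $\operatorname{conv}\{0,f,d\}\subseteq\mathcal F$ consists of the points $rd+\ell u$ with
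$$0\le\ell\le\psi(r):=\min\Big\{\frac r\alpha,\frac{1-r}{1-\alpha}\Big\}.$$
So (7) follows if $\Psi:=(1-\theta)\psi(s)+\theta\psi(t)\ge\lambda$.

If $t\le\alpha$, then $\Psi=\tau/\alpha\ge\lambda$. If $s\ge\alpha$, then $\Psi=(1-\tau)/(1-\alpha)\ge\lambda$, because $1-\tau=\lambda(1-\alpha)+\gamma\alpha$. In the remaining case, substitute
$$s=\lambda\alpha+\gamma(1-\alpha-\theta),\qquad1-t=\lambda(1-\alpha)-\gamma(1-\alpha-\theta)$$
to obtain
$$\Psi=\frac{(1-\theta)s}{\alpha}+\frac{\theta(1-t)}{1-\alpha}=\lambda+\gamma\,\frac{(1-\alpha-\theta)^2}{\alpha(1-\alpha)}\ge\lambda.\qquad∎$$

When the outputs include velocities or control inputs, $H_\infty$ is typically not onto, and the shift along $d$ may be unavailable. The relevant quantity is then
$$\sigma_K(\mathcal F)=\sup\Big\{\lambda\ge0:\ \lambda\mathcal F\subseteq\operatorname{conv}\bigcup_{j=0}^K\mathcal F[t_j]\ \text{ for some }t_0\le\dots\le t_K\text{ in }h(\mathcal F)\Big\}.$$

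**Theorem 2.** *For every $H_\infty$, $\rho_K\ge\sigma_K(\mathcal F)\,\rho^\star$.*

*Proof.* Assume a passage at level $1$, and let $\lambda\mathcal F\subseteq\mathcal P:=\operatorname{conv}\bigcup_j\mathcal F[t_j]$. Take $p_j=p(t_j)$. Conditions (a) and (c) of Lemma 3 hold at level $\lambda$ because $\lambda\mathcal F\subseteq\mathcal F\cap\{t_0\le h\le t_K\}$. Since $\mathcal P[t_j]=\mathcal F[t_j]$, condition (b) follows from (P1) and (6). ∎

**Proposition 1.** *(i) If $\mathcal F$ is an ellipsoid of dimension at least two centered at the origin, then $\sigma_K(\mathcal F)=\cos\frac\pi{2K+2}$.*

*(ii) Let $\lambda_K$ be the supremum of the $\lambda\in(0,1)$ for which $[-\lambda,\lambda]$ can be divided into $K$ intervals whose lengths $\ell$ and midpoints $c$ satisfy*
$$\ell\le(1-\lambda)\Big(1+\sqrt{1-c^2/\lambda}\Big).\tag{8}$$
*Then $\sigma_K(\mathcal F)\ge\lambda_K$ whenever $\mathcal F=-\mathcal F$. For the cube $[-1,1]^N$, with $h$ the mean of the coordinates, $\sigma_K\to\lambda_K$ as $N\to\infty$. Moreover,*
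$$\lambda_1=\frac12,\qquad\frac K{K+2}\le\lambda_K\le\frac K{K+1},\qquad\lambda_K=1-\frac{\pi-2+o(1)}K.$$

*Proof.* For (i), change coordinates so that $\mathcal F$ is a unit ball and $h$ is a coordinate. The hull of $K+1$ slices is a body of revolution. Its meridian section is a polygon with at most $2K+2$ vertices, inscribed in the unit circle. If it contains the origin, some edge subtends an angle of at least $\pi/(K+1)$ and so lies within distance $\cos\frac\pi{2K+2}$ of the origin. The heights $t_j=-\cos\frac{(2j+1)\pi}{2K+2}$ give the regular polygon, which attains this value. Part (ii) is proved in the Appendix. ∎

**Remark 1.** Part (i) also applies without disturbances. With $\mathcal F=\mathcal B$, the level is the steady-state margin $\epsilon$ of [1]. The results then compare the margin that $K$ bridges allow with the best clearance of a continuous path of steady outputs.

### C. Recovering the full margin

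Even when $\mathcal F$ is smooth, finitely many bridges suffice to lose nothing.

**Theorem 3.** *We have $\rho_K=\rho^\star$ in each of the following cases:*

*(i) $K\ge m\min\{2^m,m^{n_v}\}$;*

*(ii) $\mathcal Y_1$ and $\mathcal Y_2$ are axis-parallel hyperrectangles, $H_\infty$ is onto, and $K\ge2n-1$.*

*Proof.* Assume a passage at level $1$ and let $I=h(\mathcal F)$. For $t\in I$ put
$$\varphi_i(t)=\max\{a_if:\ f\in\mathcal F,\ \omega_i(h(f)-t)\ge0\}.$$
This function is finite, concave and upper semicontinuous on $I$, hence continuous. By Lemma 1, a point $p$ with $h(p)=-t$ satisfies $p+\mathcal F\subseteq\operatorname{int}\mathcal Y$ exactly when
$$a_ip+\varphi_i(t)<b_i,\qquad i=1,\dots,m.\tag{9}$$
By (5), this system has a solution in $\mathcal S$ for each $t\in I$. By Lemma 3, it suffices to find a solution that is continuous and piecewise affine in $t$, with at most $K$ pieces.

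(i) Parametrize $\mathcal S$ affinely by $t=-h(p)$ and a vector $z$ of dimension at most $n_v-1$. Then (9) reads $Mz<g(t)$, where each $g_i$ is convex and continuous. The cone in (P2) has $R\le\min\{2^m,m^{n_v}\}$ extreme rays, and $R\ge1$ because $\Gamma$ is bounded.

For each ray $\mu$, the function $\mu^\top g$ has a positive minimum on $I$. This remains true if each $g_i$ is replaced by a sufficiently close differentiable convex minorant $\hat g_i$, for instance a slightly lowered Bernstein polynomial. Let $t_\mu$ minimize $\mu^\top\hat g$ on $I$. Let $\tilde g_i\le g_i$ be the maximum of the tangents to $\hat g_i$ at the $R$ points $t_\mu$. For every ray $\mu$ and $t\in I$,
$$\mu^\top\tilde g(t)\ge\mu^\top\hat g(t_\mu)+\mu^\top\hat g'(t_\mu)(t-t_\mu)\ge\mu^\top\hat g(t_\mu)>0.$$
So $Mz<\tilde g(t)$ is solvable for all $t\in I$. The function $\tilde g$ is affine on each of at most $m(R-1)+1\le mR$ subintervals. Choose solutions at their endpoints and interpolate linearly.

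(ii) Take $h$ to be the last coordinate. The two walls parallel to $\Pi$ involve only $t$, so they hold on $I$ by (5). The other conditions separate by coordinate.

Fix one coordinate $z$ of $p$, and let $b\le b'$ be its upper bounds in the two hyperrectangles. The corresponding conditions are $z+\varphi(t)<b$ and $z+\varphi'(t)<b'$. Here $\max\{\varphi,\varphi'\}$ is a constant $c$, namely the largest value of this coordinate on $\mathcal F$. Given the first condition, the second is equivalent to $z+c<b'$. Treating the lower bounds in the same way, we obtain
$$L<z<U,\qquad l(t)<z<u(t),$$
with $L,U$ constant, $l$ concave and $u$ convex.

Solvability gives $L<U$, $l<u$, $L<\min u$ and $\max l<U$. By strict separation, there is an affine function $q$ with $l<q<u$ on $I$. Choose $L<L'<U'<U$ with $L'<\min u$ and $U'>\max l$. Then $z(t)=\operatorname{median}\{L',q(t),U'\}$ is a solution with at most two breakpoints. The $n-1$ coordinates together give at most $2n-1$ pieces. ∎

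The constructions in Theorems 1 and 2 use only $K+1$ of the points $p(t)$. Once the numbers $\varphi_i(t_j)$ are known, each of these points is found from (9) by one linear program.

### D. Properties of the reference governor

The next result shows that every level below $\rho_K$ is attained in closed loop. Its proof is the standard argument for scalar RGs; compare [5].

**Theorem 4.** *Let (4) hold and let $(v_{-1},x_0)\in\mathcal O_\rho(\mathcal Z_0,\epsilon)$. For every disturbance sequence in $\rho\mathcal W$, Algorithm 1 is well defined, $y_k\in\bigcup_j\mathcal Z_j$ for all $k$, and $v_k=r$ for all sufficiently large $k$.*

*Proof.* By (2), each set $\mathcal O_\rho(\mathcal Z_j,\epsilon)$ is invariant under (1) when $v$ is held constant. Hence $v_{k-1}$ is always feasible in Step 2, and $y_k\in\mathcal Z_j$.

Let $\bar x_k$ be the undisturbed response from $x_0$ to the same references, and let $x_{\rm e}(v)=(I-A)^{-1}Bv$. For all $v$ and all $i\ge0$,
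$$CA^ix_k+H_iv+\rho\mathcal F_i\subseteq H_\infty v+CA^i\big(\bar x_k-x_{\rm e}(v)\big)+\rho\mathcal F.\tag{10}$$
The index $j$ is eventually constant. The reference then moves monotonically towards $r_j$ along a segment on which $H_\infty v+\rho\mathcal F+\epsilon\mathcal B\subseteq\mathcal Z_j$. It converges to some $\bar v$, and $\bar x_k\to x_{\rm e}(\bar v)$.

By (10), all points of the segment in a fixed neighborhood of $\bar v$ are admissible for large $k$. Step 2 therefore forces $\bar v=r_j$, and $v_k=r_j$ eventually. If $j<J$, then (4) and (10) eventually trigger Step 1, a contradiction. ∎

## IV. Worst-case examples

All examples are realized by the plant (3). In each of them $\rho^\star>0$. Consequently $\mathcal S$ meets $\operatorname{int}\mathcal Y_1$, $\operatorname{int}\mathcal Y_2$ and $\operatorname{ri}\Gamma$, which is the steady-output compliance assumed in [1].

### A. The weak extension

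**Proposition 2.** *With $n=2$ and $H_\infty=I$, the ratio $\rho_{\rm WE}/\rho_1$ can be arbitrarily small. This occurs for a strictly connected pair with $\mathcal F$ a disc, and for two rectangles with $\mathcal F$ a segment.*

*Proof.* Use coordinates $(f,h)$ and let $L\ge2$. First take $\mathcal F=\mathcal B$, $\mathcal Y_1=\{0\le h\le L,\ |f|\le1+Lh\}$ and $\mathcal Y_2=-\mathcal Y_1$. The bridge $[-1,1]\times[-2,2]$ gives $\rho_1\ge1$. The weak extension is $\{|f|+L|h|\le1\}$, so $\rho_{\rm WE}\le1/L$.

Next take $\mathcal Y_1=[-3,1/L]\times[0,3]$ and $\mathcal Y_2=-\mathcal Y_1$, and let $\mathcal F$ join $(-1,1)$ to $(1,-1)$. Sliding $\mathcal F$ along its own line gives $\rho_1\ge1$ by Lemma 3. The weak extension is $[-1/L,1/L]\times[-3,3]$, so again $\rho_{\rm WE}\le1/L$. ∎

### B. Building a pair around a gate

The next three examples are specified by their gates. The following lemma supplies the polytopes.

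**Lemma 4.** *Let $\Gamma\subseteq\Pi$ be a bounded polytope of dimension $n-1\ge1$ with $m_0$ facets, and let $\mathcal S$ meet $\operatorname{ri}\Gamma$. Suppose that a continuous map $p:h(\mathcal F)\to\mathcal S$ satisfies $p(t)+\mathcal F[t]\subseteq\Gamma$ for all $t$. Then, for each $\rho\in(0,1)$, there is a strictly connected pair with gate $\Gamma$, at most $2m_0+2$ walls, and $\rho^\star\ge\rho$.*

*Proof.* Take $y^\circ\in\mathcal S\cap\operatorname{ri}\Gamma$ and put $q(t)=\rho p(t)+(1-\rho)y^\circ$. Since $h(p(t))=-t$,
$$(q(t)+\rho\mathcal F)\cap\Pi=\rho\big(p(t)+\mathcal F[t]\big)+(1-\rho)y^\circ\subseteq\operatorname{ri}\Gamma.$$
Prolong both ends of this path within $\mathcal S$, moving the set away from $\Pi$. The swept set $\mathcal T$ is compact, and $\mathcal T\cap\Pi\subseteq\operatorname{ri}\Gamma$.

Let $a_iy\le b_i$, $i\le m_0$, be the facet inequalities of $\Gamma$ in $\Pi$. Define $\mathcal Y_1$ and $\mathcal Y_2$ as the two halves of
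$$\{y:\ |h(y)|\le L,\ \ a_iy\le b_i+L|h(y)|\ \ \forall i\}.\tag{11}$$
The interiors of these sets increase with $L$, and their union is $\{h\ne0\}\cup\operatorname{ri}\Gamma$. By compactness, one of them contains $\mathcal T$. ∎

### C. Optimality of $(K+1)/(K+2)$

The idea is to let undisturbed outputs determine the shape of the opening. The shape needed by a cube changes continually as the cube crosses, while a segment can only interpolate between two shapes.

**Theorem 5.** *For every $K$ and $\delta>0$, there is a strictly connected pair and a plant with $H_\infty=I$, whose disturbance set is a centered cube in a coordinate subspace, such that*
$$\rho_K<\Big(\frac{K+1}{K+2}+\delta\Big)\rho^\star.$$

*Proof.* Let $N\ge5$ and use outputs $(\zeta,g,\tau)\in\mathbb R^N\times\mathbb R^{N-1}\times\mathbb R$, with $h=\frac1N\sum_l\zeta_l$. Since $\mathcal S$ is the whole space, we may translate the cube and take $\mathcal F=[0,1]^N\times\{0\}\times\{0\}$. Put
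$$G(\beta,\tau)=\min\{\beta,\tau\}-\beta\tau=\min\{\beta(1-\tau),\ \tau(1-\beta)\}.$$
Let $\Gamma$ consist of the points with $h=0$ such that
$$\frac1N\sum_{l\in J}\zeta_l\le g_i\le G(i/N,\tau)\qquad\text{for all }1\le i<N\text{ and all }J\subseteq\{1,\dots,N\}\text{ with }|J|=i.$$
This is a polytope because $G$ is concave and piecewise affine in $\tau$. Averaging over $J$ gives $g_i\ge0$. Hence $\tau\in[0,1]$ and $\Gamma$ is bounded. All its inequalities are strict at $\zeta=0$, $\tau=\frac12$, $g_i=\frac12G(i/N,\frac12)$, so it is full-dimensional in $\Pi$.

For $|J|=i$, the maximum of $\frac1N\sum_{l\in J}\zeta_l$ on $\mathcal F[t]$ is $\min\{i/N,t\}$. Therefore
$$p(t)=\big(-t\mathbf 1,\ (G(i/N,t))_i,\ t\big)$$
satisfies $p(t)+\mathcal F[t]\subseteq\Gamma$. Lemma 4 gives pairs with gate $\Gamma$ and $\rho^\star\ge\rho$, for any prescribed $\rho<1$.

Now consider a $K$-chain at a level $\lambda\in(0,1]$. On its polygonal path write $p=(\zeta,g,\tau)$ and $\alpha=-h(p)/\lambda$. Let $\eta=N^{-1/2}$. Retain a subpath that starts at $\alpha=\eta$, ends at $\alpha=1-\eta$, and keeps $\alpha$ between these values. It has at most $K$ segments, and $p+\lambda(\mathcal F[\alpha])\subseteq\Gamma$ along it.

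Let $\beta=i/N$ and let $J$ index the $i$ largest coordinates of $\zeta$. Then $\frac1N\sum_{l\in J}\zeta_l\ge\beta h(p)=-\lambda\alpha\beta$. Maximizing over $\mathcal F[\alpha]$ gives
$$\lambda G(\beta,\alpha)\le g_i\le G(\beta,\tau).\tag{12}$$
At any given point of the subpath we can choose $i$ with $|\beta-\alpha|\le1/N$. The left side of (12) is then at least $\lambda\alpha(1-\alpha)-1/N$.

Parametrize one segment by $\theta\in[0,1]$, and let $s$ and $t$ be its initial and final values of $\tau$. By continuity, it contains a point where $\theta=1-\alpha$. Choose $i$ for that point. Since $g_i$ is affine in $\theta$, the right inequality of (12) at the two endpoints gives
$$\lambda\alpha(1-\alpha)-\tfrac1N\le(1-\theta)s(1-\beta)+\theta\beta(1-t)\le\alpha(1-\alpha)(1+s-t)+\tfrac1N.$$
As $\alpha(1-\alpha)\ge\eta/2$, it follows that $t-s\le1-\lambda+4\eta$.

At the start of the subpath, (12) and $G(\beta,\tau)\le\beta(1-\tau)$ give $\lambda\eta(1-\eta)\le\eta(1-\tau)+2/N$. Hence $\tau\le1-\lambda+3\eta$ there. In the same way, $G(\beta,\tau)\le\tau(1-\beta)$ gives $1-\tau\le1-\lambda+3\eta$ at the end.

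Adding these inequalities, of which there are at most $K+2$, yields $1\le(K+2)(1-\lambda+4\eta)$. Thus
$$\lambda\le\frac{K+1}{K+2}+\frac4{\sqrt N}.$$
For large $N$ the right side is less than $1$, so it bounds $\rho_K$. Taking $N$ large and $\rho$ close to $1$ completes the proof. ∎

**Remark 2.** Suppose that a compact convex set can be translated through a bounded polytopic window in a hyperplane without touching the frame. The swept set lies in the interior of (11) for large $L$. By Theorem 1, a copy scaled by $2/3$ slides through the window along one straight line, with the same orientation. The upper bound in the proof of Theorem 5 uses only the gate, so $2/3$ is the best factor valid in all dimensions.

### D. Optimality for a given disturbance set

The next gate is the Cayley polytope of a family of slices, a standard device for representing Minkowski combinations.

**Theorem 6.** *Fix $K$, $\delta>0$, a nonzero height $h$, and a compact convex set $\mathcal F$ with $0\in\operatorname{int}\mathcal F$. After appending undisturbed outputs, on which $h$ does not depend, one can choose $\mathcal S$ and a strictly connected pair so that $\rho_K<(\sigma_K(\mathcal F)+\delta)\rho^\star$.*

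*Proof.* For $\eta>0$, choose a polytope $\mathcal P$ with $\mathcal F\subseteq\mathcal P\subseteq(1+\eta)\mathcal F$. Let $s_1<\dots<s_N$ be the heights of its vertices, together with $0$. Fix $d$ with $h(d)=1$.

The appended outputs $\mu$ range over the affine hull of the probability simplex $\Delta=\operatorname{conv}\{e_1,\dots,e_N\}$, identified with $\mathbb R^{N-1}$. Put $\tau(\mu)=\sum_i\mu_is_i$ and
$$\mathcal S=\{(-\tau(\mu)d,\ \mu)\},\qquad\Gamma=\operatorname{conv}\bigcup_i\big(\mathcal P[s_i]-s_id\big)\times\{e_i\}.$$
The fiber of $\Gamma$ over $\mu\in\Delta$ is $\mathcal P_\mu-\tau(\mu)d$, where
$$\mathcal P_\mu=\sum_i\mu_i\mathcal P[s_i]\subseteq\mathcal P[\tau(\mu)].$$
Near the vertex of $\Delta$ with $s_i=0$, these fibers contain a fixed neighborhood of the origin in $\{h=0\}$. Arbitrarily near that vertex there are interior points $\mu$ with $\tau(\mu)=0$. Thus $\Gamma$ is full-dimensional in $\Pi$, and $\mathcal S$ meets $\operatorname{ri}\Gamma$.

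Let $\mu$ run along the edges from $e_1$ to $e_2$, and so on to $e_N$. On this path $\mathcal P_\mu=\mathcal P[\tau(\mu)]\supseteq\mathcal F[\tau(\mu)]$ by (P1), so Lemma 4 applies.

Given a $K$-chain at level $\lambda>0$, retain a subpath on which $\tau$ stays in $\lambda h(\mathcal F)$ and runs from one end of this interval to the other. Call its vertices $\mu^0,\dots,\mu^K$, with repetitions if necessary. They lie in $\Delta$, because the moving set meets $\Pi$ at each of them.

At $\mu=(1-\theta)\mu^j+\theta\mu^{j+1}$, containment in the gate gives
$$(\lambda\mathcal F)[\tau(\mu)]\subseteq\mathcal P_\mu=(1-\theta)\mathcal P_{\mu^j}+\theta\mathcal P_{\mu^{j+1}}.$$
Every slice of $\lambda\mathcal F$ occurs in this way. Therefore
$$\lambda\mathcal F\subseteq\operatorname{conv}\bigcup_j\mathcal P[\tau(\mu^j)]\subseteq(1+\eta)\operatorname{conv}\bigcup_j\mathcal F\Big[\frac{\tau(\mu^j)}{1+\eta}\Big],$$
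and $\rho_K\le(1+\eta)\sigma_K(\mathcal F)$. Take $\eta$ small, and take $\rho$ close to $1$ in Lemma 4. ∎

Together with Theorem 2 and Proposition 1, this shows that $\cos\frac\pi{2K+2}$ and $\lambda_K$ are the optimal dimension-free fractions for centered ellipsoids and for symmetric sets.

### E. Bridges needed for the full margin

**Theorem 7.** *(i) For each $K\ge2$, there is a plant and a strictly connected pair, with $O(\log K)$ outputs and walls and with $\mathcal F$ a two-dimensional disc, such that $\rho_K<\rho^\star$.*

*(ii) For each $n\ge2$, there are two axis-parallel hyperrectangles in $\mathbb R^n$ and a plant with $H_\infty=I$ and $\mathcal F$ a symmetric polytope, such that $\rho_{2n-2}<\rho^\star$.*

*Proof.* (i) Consider a regular $(2K+3)$-gon circumscribed about the unit disc. Its circumradius is $R=1/\cos\frac\pi{2K+3}$. By (P3), it is the image of a bounded polytope $\mathcal Q$ with $O(\log K)$ facets under an affine map $\xi\mapsto(\tau(\xi),r(\xi))$. We work in the affine hull of $\mathcal Q$, whose dimension is less than the number of facets.

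Use outputs $(h,f,\xi)$, let $\mathcal F$ be the unit disc in the $(h,f)$ plane, and put
$$\mathcal S=\{(-\tau(\xi),0,\xi)\},\qquad\Gamma=\{(0,f,\xi):\ \xi\in\mathcal Q,\ |f|\le r(\xi)\}.$$
Some interior point of $\mathcal Q$ maps to $(0,\frac12)$. Hence $\Gamma$ is full-dimensional in $\Pi$, and $\mathcal S$ meets $\operatorname{ri}\Gamma$. Triangulating the polygon and lifting its vertices gives a continuous lift of the semicircle $(t,\sqrt{1-t^2})$ to $\mathcal Q$. So Lemma 4 applies.

Given a $K$-chain at level $\lambda>0$, retain a subpath on which $\tau$ stays in $[-\lambda,\lambda]$ and crosses this interval. Its image in the $(\tau,r)$ plane has at most $K$ segments, lies in the disc of radius $R$, and satisfies $r\ge\sqrt{\lambda^2-\tau^2}$. The disc of radius $\lambda$ is therefore in the convex hull of $K+1$ parallel chords of the disc of radius $R$. By Proposition 1(i),
$$\rho_K\le R\cos\frac\pi{2K+2}<1.$$
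In Lemma 4, choose $\rho$ above this bound.

(ii) Fix $0<c_1<\dots<c_{n-1}<1$. In coordinates $(f,h)\in\mathbb R^{n-1}\times\mathbb R$, let
$$\mathcal F=\{-1+|h+c_i|\le f_i\le1-|h-c_i|\ \ \forall i\},$$
$$\mathcal Y_1=\prod_i[c_i-1,c_i+1]\times[0,3],\qquad\mathcal Y_2=-\mathcal Y_1.$$
Then $\mathcal F=-\mathcal F$, $0\in\operatorname{int}\mathcal F$ and $h(\mathcal F)=[-1,1]$.

Let $|t|<1$. The set $(z,-t)+\mathcal F$ lies in $\mathcal Y$ exactly when its closed upper and lower parts lie in $\mathcal Y_1$ and $\mathcal Y_2$. For each $i$, this means
$$c_i-(t+c_i)_+\le z_i\le c_i+(t-c_i)_+,\qquad-c_i-(-t-c_i)_+\le z_i\le-c_i+(c_i-t)_+.$$
The unique solution is $z_i(t)=-\operatorname{median}\{-c_i,t,c_i\}$. The curve $(z(t),-t)$, $|t|\le1$, is a passage at every level below $1$. Hence $\rho^\star\ge1$. This curve has $2n-2$ corners, at $t=\pm c_i$.

Suppose that $\rho_K\ge1$. Take $K$-chains at levels increasing to $1$. Their waypoints lie in the compact set $\mathcal Y$, so a subsequence converges. The limit is a path of $K$ segments along which $p+\mathcal F\subseteq\mathcal Y$, running from $t\le-1$ to $t\ge1$. Its part with $|t|<1$ must coincide with the curve above. A segment cannot pass through a corner, so $K\ge2n-1$. ∎

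## V. Conclusion

We determined how far the bridging construction of [1] can be taken under additive disturbances. The weak extension alone retains no guaranteed fraction of the margin of a gate. With an onto steady-state gain, tilting its facets retains $2/3$, and $K$ tilted copies retain $(K+1)/(K+2)$. No choice of convex bridges does better in all dimensions. For an arbitrary gain, the optimal fraction is governed by how well $K+1$ parallel slices approximate the output disturbance set. The full margin requires $2^{\Theta(m)}$ bridges in the worst case, but five suffice for three-dimensional hyperrectangles with an onto gain.

Two questions are not settled here. One is the optimal fraction in a fixed dimension. The other is the corresponding problem when the disturbance set must straddle three or more polytopes at once.

## Appendix

We prove Proposition 1(ii). Fix $\lambda\in(0,1)$ and put $\gamma=1-\lambda$. For an interval $[s,t]\subseteq[-\lambda,\lambda]$ of length $\ell$ and midpoint $c$, and for $\theta\in[0,1]$, let
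$$\alpha=\frac{(1-\theta)s+\theta t}\lambda,\qquad E(\theta)=(1-\theta)|\alpha-s|+\theta|t-\alpha|.$$

*Step 1: $E\le\gamma$ on $[0,1]$ if and only if (8) holds.* With $z=2\theta-1$, put
$$Q=(1-\theta)(\alpha-s)+\theta(t-\alpha)=\frac\ell2-\frac z\lambda\Big(\gamma c+\frac{z\ell}2\Big).$$
We have $Q\le E$, with equality when $\alpha\in[s,t]$. When $\alpha\notin[s,t]$ or $\theta\in\{0,1\}$, we have $E=\gamma|\alpha|\le\gamma$. So the condition is equivalent to $Q\le\gamma$ for $|z|\le1$, and this inequality holds at $z=\pm1$.

If $\ell\le\gamma|c|$, then $Q$ is monotone on $[-1,1]$, and both conditions hold. Otherwise $Q$ is maximized at $z=-\gamma c/\ell$, and the condition becomes
$$\frac\ell2+\frac{\gamma^2c^2}{2\lambda\ell}\le\gamma,\qquad\text{that is,}\qquad|\ell-\gamma|\le\gamma\sqrt{1-c^2/\lambda}.$$
The resulting lower bound on $\ell$ is automatic, since $1-\sqrt{1-c^2/\lambda}\le c^2/\lambda\le|c|$. The upper bound is (8).

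*Step 2: symmetric sets.* Scale $h$ so that $h(\mathcal F)=[-1,1]$, and choose $d\in\mathcal F[1]$. Let $-\lambda=t_0\le\dots\le t_K=\lambda$ be a division satisfying (8), and let $f\in\mathcal F[\alpha]$. If $|\alpha|=1$, then $\lambda f$ lies in an end slice.

Otherwise put $u=f-\alpha d$. The triangle $\operatorname{conv}\{-d,f,d\}\subseteq\mathcal F$ contains the segment from $rd$ to $rd+\psi(r)u$ for each $|r|\le1$, where
$$\psi(r)=\frac{1-\alpha r-|r-\alpha|}{1-\alpha^2}.$$
Write $\lambda\alpha=(1-\theta)s+\theta t$ with $s,t$ consecutive division points. By Step 1,
$$(1-\theta)\psi(s)+\theta\psi(t)=\frac{1-\lambda\alpha^2-E(\theta)}{1-\alpha^2}\ge\lambda.$$
Hence $\lambda f=\lambda\alpha d+\lambda u\in(1-\theta)\mathcal F[s]+\theta\mathcal F[t]$. This proves $\sigma_K(\mathcal F)\ge\lambda_K$.

*Step 3: the values of $\lambda_K$.* The right side of (8) lies between $\gamma$ and $2\gamma$, which gives $K/(K+2)\le\lambda_K\le K/(K+1)$. For $K=1$ we have $c=0$, so $\lambda_1=1/2$.

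For a division satisfying (8), consider $\sum\ell/(1+\sqrt{1-c^2/\lambda})$. The mesh is at most $2\gamma$. As $\lambda\to1$, this sum therefore tends, uniformly over such divisions, to
$$\int_{-1}^1\frac{dc}{1+\sqrt{1-c^2}}=\pi-2.$$
Each term is at most $\gamma$, so at least $(\pi-2-o(1))/\gamma$ intervals are needed. By continuity, the intervals can be chosen from left to right with equality in (8) for all but the last. So $(\pi-2+o(1))/\gamma$ intervals suffice. Hence $1-\lambda_K=(\pi-2+o(1))/K$.

*Step 4: cubes.* Let $\mathcal F=[-1,1]^N$, and suppose that $\lambda\mathcal F$ lies in the hull of $K+1$ slices, with $0<\lambda\le1$. Clipping the heights to $[-\lambda,\lambda]$ preserves this inclusion. We may therefore take $t_0=-\lambda$ and $t_K=\lambda$.

For $0\le i\le N$ put $\alpha_i=2i/N-1$. On $\mathcal F[r]$, the functional $\frac1N\big(\sum_{l\le i}f_l-\sum_{l>i}f_l\big)$ has maximum $1-|r-\alpha_i|$. For consecutive heights $s,t$, (P1) gives
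$$\lambda(1-|\alpha-\alpha_i|)\le1-(1-\theta)|s-\alpha_i|-\theta|t-\alpha_i|.$$
Choosing $i$ with $|\alpha-\alpha_i|\le1/N$ yields $E(\theta)\le1-\lambda+2/N$.

Now let $N\to\infty$, with $\lambda$ within $1/N$ of $\sigma_K([-1,1]^N)$, along any subsequence on which $\lambda$ and the heights converge. The limiting $\lambda$ is at least $\lambda_K>0$ by Steps 2 and 3, and the limiting division satisfies $E\le1-\lambda$. Since $E(\frac12)\ge\ell/2$, this forces $\lambda<1$. Step 1 then gives $\lambda\le\lambda_K$. Hence $\sigma_K([-1,1]^N)\to\lambda_K$. ∎
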